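# TSketches at Every Scale: Additive-Error Subsequence Search in Near-Linear Time per Prototype

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-based transformers tokenize a long time series by finding the subsequence that best matches each of $K$ prototypes. A pattern may occur with any amplitude and duration, which is known as *global scaling*. A series of length $N$ then has $\Theta(N^2)$ candidate subsequences, and the standard exact search takes $O(N^2\log N)$ time per prototype. We show that this quadratic cost disappears when a small additive error is allowed.

We compare z-normalized sequences as step functions stretched to a common length, and prove two results. (1) For every series with polynomially bounded integer values, our randomized algorithm ScaleSketcher finds a subsequence whose correlation with the prototype is within $\varepsilon$ of the best, over all positions and all lengths in any prescribed range. It uses $\tilde O(m+N/\varepsilon^2)$ arithmetic operations per prototype of length $m$. (2) Under the randomized Strong Exponential Time Hypothesis, the total search time $KN/\varepsilon^2$ is optimal up to a factor $N^{o(1)}$ when $K$ is a fixed power of $N$ and $\varepsilon=N^{-\gamma}$ with $0<\gamma\le 1/2$. This holds even after polynomial-time indexing of the prototypes.

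## 1 Introduction

Patterns in time series rarely repeat at exactly the same speed. Heart sounds, gestures and hummed melodies all stretch from one occurrence to the next. Searching for such patterns, usually under the name *uniform scaling*, has been studied for more than twenty years [9, 15, 16, 21, 24].

The problem now also arises in tokenization. Shape-based transformers take the subsequences that best match a set of patterns as their input tokens [17]. Zuo et al. [25] call these tokens *TSketches* and the patterns *prototypes*, and they identify global scaling as a weakness of earlier methods. They address it with a term in the training loss, while their search procedure, TSketcher, still examines only $O(N)$ sliding windows. They note that searching over variable lengths would be more comprehensive but slower. We determine how much slower it has to be.

**Challenges:** There are two obstacles. ① *Lengths cannot simply be subsampled.* Changing the length by a few points moves most of a prototype by more than one sample, which can destroy the match of a rapidly varying pattern. Running the FFT-based MASS algorithm [23] for every length takes quadratic time. ② *Generic similarity search does not give near-linear time.* Treating stretched prototypes and shifted windows as unrelated vectors leads to a closest pair problem. Under the Strong Exponential Time Hypothesis (SETH), the running-time exponent of that problem tends to 2 as the constant approximation error tends to 0 [18].

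**Our approach:** We regard the correlation as a function of two variables, position and logarithmic length, and split it into frequency bands. The band at frequency $\omega$ has two useful properties.

First, it is sparse. It is described by a grid of about $\omega^2$ values, but their squares sum to only about $\omega$.

Second, each of its two-dimensional Fourier coefficients can be computed in constant time. The coefficient is the product of a Fourier coefficient of the series, a Mellin coefficient of the prototype, and a known phase.

A sparse Fourier transform therefore recovers the large values without evaluating the others. We then localize the series to handle z-normalization and maximize the recovered function directly. Table 1 summarizes the outcome.

**Table 1: Search time for $K$ prototypes, excluding their preprocessing.**

| Method | Lengths searched | Guarantee | Search time |
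|---|---|---|---|
| TSketcher, as stated in [25] | Fixed | Recall in a random model | $O(N\log K)$ |
| MASS [23] for each length | All | Exact | $O(KN^2\log N)$ |
| ScaleSketcher | All | Additive $\varepsilon$, worst-case input | $\tilde O(KN/\varepsilon^2)$ |

Our contributions, in the model of Section 2, are the following.

- We give an $\tilde O(N/\varepsilon^2)$-time search per prototype (Theorem 3.5). It also builds a representation from which the correlation of *every* subsequence can be read with error $\varepsilon/2$. To our knowledge, no near-linear worst-case bound was known, even for one prototype and constant $\varepsilon$.
- We prove a matching lower bound under SETH for $\varepsilon=N^{-\gamma}$, $0<\gamma\le1/2$, with the length range given as part of the input (Theorem 4.2). It applies jointly to $K$, $N$ and $\varepsilon$. In particular, exact search for one prototype needs $N^{2-o(1)}$ time.

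**Organization.** Section 2 defines the problem. Section 3 presents ScaleSketcher, and Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 concludes. Appendix A proves two supporting lemmas.

## 2 Background

This section fixes the similarity measure and the cost model. Table 2 lists the main symbols.

**Time series and subsequences.** A time series is $X=(x_1,\dots,x_N)$. We identify it with the function $x(t)=x_{\lfloor t\rfloor+1}$ on $[0,N)$, extended by zero. The subsequence with start $b$ and length $\ell$ is $T_{b,\ell}=(x_{b+1},\dots,x_{b+\ell})$. It occupies the interval $[b,b+\ell)$.

**Prototypes.** A prototype is a nonconstant real sequence of length at most $m$. We make no assumption on how it was obtained.

**Table 2: Frequently used notations.**

| Notation | Description |
|---|---|
| $N$, $K$, $m$ | Series length, number of prototypes, prototype length |
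| $\rho(T,P)$ | Correlation under global scaling |
| $p$ | The z-normalized step function of a prototype |
| $\omega$ | A power of two, indexing the frequency band $[\omega,2\omega)$ |
| $\mathbf e(t)$ | $\exp(2\pi\mathrm i t)$ |

### 2.1 Correlation under Global Scaling

For a sequence $T$ of length $\ell$, let $f_T$ be the function on $[0,1)$ that equals $T_j$ on $[(j-1)/\ell,j/\ell)$. Let $\mu_T$ and $\sigma_T$ be its mean and standard deviation. Put $z_T=(f_T-\mu_T)/\sigma_T$, with $z_T=0$ if $T$ is constant.

**Definition 1 (Correlation under global scaling).** For sequences $T$ and $P$ of arbitrary lengths,
$$\rho(T,P)=\int_0^1 z_T(u)\,z_P(u)\,du .$$

This is the Pearson correlation after both sequences are brought to a common length by repeating their entries. For nonconstant sequences, $2-2\rho$ is the squared uniform time warping distance of Zhu and Shasha [24] between the z-normalized sequences.

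**Example 1.** Let $P=(0,1,0)$. The sequence $(2,2,5,5,2,2)$ differs from $P$ only in offset, amplitude and duration, and has correlation $1$. The sequence $(0,1,1,0)$ has correlation $1/\sqrt2$.

### 2.2 Cost Model and SETH

The entries of $X$ are integers. Their magnitudes, as well as $K$, $m$ and $1/\varepsilon$, are at most $N^{O(1)}$. The notation $\tilde O$ hides powers of $\log N$. *With high probability* (w.h.p.) means with probability at least $1-N^{-c}$, for any constant $c$ chosen in advance.

As usual for FFT-based search, we count arithmetic operations and comparisons on reals. Elementary functions and rounding cost one operation and are applied only to numbers of magnitude $N^{O(1)}$.

We use SETH [14] for randomized algorithms: for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)\nu})$. Our reduction uses only $O(\log N)$-bit integers, so it applies in whichever RAM model SETH is assumed.

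**Problem statement (Scaled TSketch search).** We are given $X$, prototypes $P_1,\dots,P_K$, an accuracy $\varepsilon\in(0,1)$, and integers $2\le\ell_{\min}\le\ell_{\max}\le N$. A subsequence is *admissible* if its length lies in $[\ell_{\min},\ell_{\max}]$. For every $i$, find an admissible subsequence $s_i$ such that
$$\rho(s_i,P_i)\ \ge\ \max_{T\text{ admissible}}\rho(T,P_i)-\varepsilon .\qquad\square$$

## 3 ScaleSketcher

ScaleSketcher has an offline part that indexes the prototypes (Section 3.1) and an online part that searches a series (Section 3.2). Prototypes are handled separately, so we fix one prototype $P$ of length $m$. Put
$$p=z_P,\qquad \hat p(\xi)=\int_0^1p(u)\,\mathbf e(\xi u)\,du .$$
Then $\hat p(0)=0$, $\|p\|_1\le\|p\|_2=1$, and $\int_{\mathbb R}|\hat p|^2=1$.

### 3.1 The Mellin Index of a Prototype

Stretching $p$ translates $\hat p$ along the logarithmic frequency axis. The index stores a short Fourier series for $\hat p$ on each part of that axis.

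**Lemma 3.1 (Mellin index).** *Let $\omega\ge1$ be an integer and $\delta>0$, with $\omega,1/\delta\le N^{O(1)}$. In $\tilde O(m+\omega)$ time one can compute*
$$G_\omega(t)=\sum_{|r|\le D}g_r\,\mathbf e(rt/4),\qquad 2\omega\le D=O(\omega\log N),$$
*such that*
$$|G_\omega(t)-\hat p(\omega\exp t)|\le\delta\ \text{ for }|t|\le1,\qquad\sum_r|g_r|^2\le 6/\omega. \tag{1}$$

*Proof.* Let $\psi(t)=\hat p(\omega\exp t)$, an entire function, and let $J\ge2$ be an integer. If $t\in[-2,2]$ and a complex number $\zeta$ satisfies $|\zeta-t|\le1/(100\omega)$, then
$$|\psi(\zeta)|\le\exp\big(2\pi|\operatorname{Im}(\omega\exp\zeta)|\big)\le2 .$$
Cauchy's estimate gives $|\psi^{(j)}(t)|\le2(100J\omega)^j$ for $j\le J$.

Let $\chi$ be the indicator of $[-\frac32,\frac32]$, convolved $J$ times with the uniform density on $[-\frac1{2J},\frac1{2J}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. Its derivative of order $J-1$ is Lipschitz, and $\|\chi^{(j)}\|_\infty\le(2J)^j$ for $j\le J$.

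Let $h$ be the 4-periodic extension of $\chi\psi$. The Leibniz rule gives $\|h^{(J)}\|_\infty\le2(102J\omega)^J$. Set $D=130J\omega$. Integrating by parts $J$ times, the Fourier coefficients of $h$ satisfy $|h_r|\le2\big(D/(2|r|)\big)^J$. Hence
$$\sum_{|r|>D}|h_r|=O(\omega2^{-J}).$$
The trigonometric interpolant of $h$ at $2D+1$ equally spaced nodes differs from $h$ uniformly by at most twice this sum. Errors of size $\delta'$ in the node values add at most $(2D+1)\delta'$. With suitable $J=O(\log N)$ and $\delta'=N^{-O(1)}$, the resulting polynomial satisfies
$$\|G_\omega-h\|_\infty\le\min(\delta,\omega^{-1/2}).$$
This proves the first part of (1). For the second part,
$$\frac14\int_{-2}^2|h|^2\le\frac14\int_{\omega\exp(-2)}^{\infty}|\hat p(\xi)|^2\,\frac{d\xi}{\xi}\le\frac{\exp 2}{4\omega}.$$
Parseval's identity gives $\sum_r|g_r|^2\le(1+\frac12\exp 1)^2/\omega<6/\omega$.

It remains to compute the node values. The function $\chi$ is an explicit spline of degree $J$. The value $\hat p(\xi)$ is $\int_0^{1/m}\mathbf e(\xi u)\,du$ times a trigonometric polynomial of degree less than $m$, evaluated at $\xi/m$. Following [4], expand that polynomial about the nearest multiple of $1/(8m)$. Accuracy $\delta'$ needs $O(\log N)$ Taylor terms, and each Taylor coefficient is obtained at all grid points by one FFT. A final FFT yields the $g_r$. $\square$

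For the rest of Section 3, set $\eta=\varepsilon/42$. The *Mellin index* of $P$ consists of the $G_\omega$ for all powers of two $\omega\le5N/\eta^2$, with $\delta=\eta^2/(5N)$. It is built in $\tilde O(m+N/\varepsilon^2)$ time.

### 3.2 TSketch Search via ScaleSketcher

The search has four steps, shown in Algorithm 1.

> **Algorithm 1: Searching for one prototype**
>
> **Input:** $X$, the Mellin index of $P$, the length range, $\varepsilon$
> **Output:** a TSketch for $P$
>
> 1. ① *Localizing.* Cover the subsequences by blocks and energy levels, each with a normalized signal $w$.
> 2. For each such $w$:
>    - ② *Expanding.* Compute its Fourier coefficients, which define the band functions $F_\omega$.
>    - ③ *Sparsifying.* Approximate each $F_\omega$ by polynomials on a few grid cells.
>    - ④ *Maximizing.* For each start, divide the lengths into runs and maximize the estimated correlation on each run.
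> 3. Return an admissible subsequence with the largest estimate.

#### 3.2.1 Localizing

A quiet subsequence may lie next to a large spike. An error that is small relative to the whole series could then be huge after z-normalization. We avoid this by grouping subsequences of comparable length and energy.

Let $S\le N/2$ be a power of two and $c$ an integer. Consider the subsequences $I=[b,b+\ell)$ with
$$(c-1)S<b\le cS,\qquad 2S\le\ell<4S .$$
Each contains the *core* $[cS,(c+1)S)$ and lies in the *block* $[(c-1)S,(c+4)S)$ of length $n=5S$. Every subsequence of length at least 2 belongs to exactly one pair $(S,c)$. The blocks needed have total length $O(N\log N)$.

Let $\mu$ be the mean of $x$ on the core and $\mu_I$ its mean on $I$. Define
$$U(I)=\int_I(x-\mu)^2,\qquad V(I)=\int_I(x-\mu_I)^2=\min_{v}\int_I(x-v)^2 .$$
Both quantities are monotone under inclusion, and prefix sums give them in constant time. Since $S(\mu-\mu_I)^2\le V(I)$,
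$$V(I)\le U(I)=V(I)+\ell(\mu-\mu_I)^2\le5V(I). \tag{2}$$

For a given start, the constant subsequences form an initial interval of lengths, and their correlation is 0. Every other subsequence has $\frac12\le U(I)\le N^{O(1)}$, because the entries are integers. Its *level* is the power of two $\Theta$ with $\Theta/2<U(I)\le\Theta$. There are $O(\log N)$ levels.

Let $B_\Theta$ be the union of all integer intervals in the block that contain the core and have $U\le\Theta$. It is the union of the two such intervals that reach farthest left and right, so $U(B_\Theta)\le2\Theta$. Define
$$w(t)=\sqrt{\frac n{2\Theta}}\;\big((x-\mu)\mathbf 1_{B_\Theta}\big)\big((c-1)S+nt\big),\qquad0\le t<1 .$$
This is a step function with $n$ equal steps and $\|w\|_2\le1$. Put
$$C(y,a)=\int_0^1w(y+au)\,p(u)\,du .$$
A subsequence $I$ of level $\Theta$ lies in $B_\Theta$. Take $y=(b-(c-1)S)/n$ and $a=\ell/n\in[\frac25,\frac45)$. Since $\int p=0$,
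$$\rho(T_{b,\ell},P)=\kappa(b,\ell)\,C(y,a),\qquad\kappa(b,\ell)=\sqrt{\frac{2\Theta\ell}{nV(I)}}\le4 . \tag{3}$$
The last inequality uses $V(I)>\Theta/10$, which follows from (2).

#### 3.2.2 Expanding

Let $\hat w_k=\int_0^1w(t)\mathbf e(-kt)\,dt$, and let $\Omega$ be the least power of two that is at least $n/\eta^2$. For $\omega=1,2,4,\dots,\Omega/2$, take the coefficients $g_r$ of $G_\omega$ and define
$$F_\omega(y,s)=\sum_{\omega\le k<2\omega}\ \sum_{|r|\le D}c_{k,r}\,\mathbf e(ky+rs),\qquad c_{k,r}=\hat w_k\,g_r\,\mathbf e\!\left(\frac r4\ln\frac k\omega\right). \tag{4}$$
The next lemma contains the two properties announced in the introduction.

**Lemma 3.2 (Product formula).** *After $\tilde O(n)$ preprocessing, each $c_{k,r}$ can be computed in constant time. In band $\omega$,*
$$\sum_{k,r}|c_{k,r}|^2\le\frac6\omega\min\Big(1,\frac n\omega\Big). \tag{5}$$
*Moreover, for $a\in[\frac25,\frac45]$ and $0\le y\le1-a$,*
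$$\Big|C(y,a)-2\operatorname{Re}\sum_\omega F_\omega\big(y,\tfrac14\ln a\big)\Big|\le4\eta. \tag{6}$$

*Proof.* Let $w_0,\dots,w_{n-1}$ be the step values, and put $d_k=\frac1n\sum_jw_j\mathbf e(-kj/n)$. One FFT gives this $n$-periodic sequence, and $\sum|d_k|^2\le1$ over each period. For $k\ne0$,
$$\hat w_k=d_k\,\frac{1-\mathbf e(-k/n)}{2\pi\mathrm ik/n}.$$
This gives constant-time access. For $\omega\ge n$, it also gives
$$\sum_{k\ge\omega}|\hat w_k|^2\le\sum_{j\ge0}\frac{n^2}{\pi^2(\omega+jn)^2}\le\frac n\omega. \tag{7}$$
For every $\omega$, the left side is at most 1. Together with (1), this proves (5).

By Cauchy–Schwarz, the functional $w\mapsto C(y,a)$ has norm at most $a^{-1/2}$. Deleting the frequencies $|k|\ge\Omega$ from $w$ therefore changes $C$ by at most $\sqrt{5n/\Omega}<3\eta$, by (7). Since $w$ and $p$ are real and $\hat p(0)=0$, the remaining frequencies contribute
$$2\operatorname{Re}\sum_{1\le k<\Omega}\hat w_k\,\mathbf e(ky)\,\hat p(ka).$$
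For $k\in[\omega,2\omega)$, we have $ka=\omega\exp t$ with $t=\ln(k/\omega)+\ln a\in[-1,1]$. Replacing $\hat p(ka)$ by $G_\omega(t)$ produces the sum in (6). The added error is at most $2\delta\sqrt\Omega\le\eta$. $\square$

#### 3.2.3 Sparsifying

We cannot afford to list the coefficients in (4). The following lemma shows that access to individual coefficients suffices. It uses standard sparse Fourier techniques [11, 13], and Appendix A.1 gives a full proof.

**Lemma 3.3 (Sparse approximation).** *Let $F(y,s)=\sum_{|k|,|r|\le D}c_{k,r}\mathbf e(ky+rs)$, with constant-time access to each coefficient. Suppose we are given $E\ge\sum|c_{k,r}|^2$ and $\theta>0$, where $D\ge1$ and $D,E,1/\theta\le N^{O(1)}$. Divide $(\mathbb R/\mathbb Z)^2$ into $q\times q$ equal cells, for a prime $q\in(7D,14D]$.*

*In time $\tilde O(D+D^2E/\theta^2)$, one can list at most that many cells, each with a polynomial of degree $O(\log N)$, so that the following holds w.h.p. The function $\tilde F$ that equals these polynomials on the listed cells and zero elsewhere satisfies $\|F-\tilde F\|_\infty\le\theta$.*

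Apply the lemma to each $F_\omega$ with $\theta=\eta/(2\log_2\Omega)$. By (5), the time and the number of cells in band $\omega$ are
$$\tilde O\big(\omega+\min(\omega,n)/\eta^2\big). \tag{8}$$
By (6), the function $\tilde C(y,a)=2\operatorname{Re}\sum_\omega\tilde F_\omega(y,\frac14\ln a)$ satisfies w.h.p.
$$|\tilde C-C|\le5\eta. \tag{9}$$

#### 3.2.4 Maximizing

Fix a start $b$ in the current block. Its admissible lengths of level $\Theta$ form an interval, found by binary search. We cut this interval into *runs* at two kinds of places:

- where $(y,\frac14\ln a)$ enters or leaves a listed cell of some band;
- where $\lfloor\log_{1+\eta}\ell\rfloor$ or $\lfloor\log_{1+\eta}V(I)\rfloor$ changes.

Both $\ell$ and $V(I)$ are monotone and vary by a factor of at most 10. There are thus $O(1/\eta)$ cuts of the second kind, each found by binary search.

On a run, let $\tilde\kappa$ be the value of $\kappa$ at the first length. Then $|\tilde\kappa/\kappa-1|\le\eta$ throughout the run. Our estimate is
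$$\tilde\rho(b,\ell)=\tilde\kappa\,\tilde C(y,a),$$
and we set $\tilde\rho=0$ for constant subsequences. On each run, $\tilde\rho$ is a single real polynomial in $\ln\ell$ of degree $O(\log N)$. We maximize it using the next lemma, proved in Appendix A.2.

**Lemma 3.4.** *Given constant-time access to reals $s_1<\dots<s_M$, a real polynomial of degree $d$ can be maximized over them in $\operatorname{poly}(d,\log M)$ time.*

**Theorem 3.5 (Guarantee of ScaleSketcher).** *In the model of Section 2, a prototype $P$ can be indexed in $\tilde O(m+N/\varepsilon^2)$ time. Given any series $X$, Algorithm 1 then runs in $\tilde O(N/\varepsilon^2)$ time, and w.h.p. both of the following hold.*

1. *For every admissible subsequence, $|\tilde\rho(b,\ell)-\rho(T_{b,\ell},P)|\le\varepsilon/2$. Each estimate can be retrieved in $\tilde O(1)$ time.*
2. *The returned subsequence has correlation within $\varepsilon$ of the maximum.*

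*Hence scaled TSketch search can be solved w.h.p. in $\tilde O(K(m+N/\varepsilon^2))$ time.*

*Proof.* There are $N^{O(1)}$ calls to Lemma 3.3, even over all prototypes, so w.h.p. all of them succeed. By (3), (9) and $|\rho|\le1$,
$$|\tilde\rho-\rho|\le\tilde\kappa\,|\tilde C-C|+|\tilde\kappa/\kappa-1|\,|\rho|\le21\eta=\varepsilon/2 .$$
A maximizer of $\tilde\rho$ is therefore within $\varepsilon$ of optimal. To retrieve an estimate, locate its run by binary search and evaluate the stored polynomial.

**Time complexity analysis.** Fix a block of length $n$ and a level. Steps ① and ② take $\tilde O(n)$ time. Step ③ takes $\tilde O(n/\eta^2)$ time by (8), since there are $O(\log N)$ bands and $\omega\le n/\eta^2$.

In Step ④, the starts have $y$-coordinates spaced $1/n$ apart. A cell of band $\omega$ has width at most $1/\omega$, so it meets at most $1+n/\omega$ starts. For each of them it meets one interval of lengths, because $\frac14\ln a$ ranges over less than one period. The number of cuts of the first kind from band $\omega$ is therefore
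$$\tilde O\Big(\big(\omega+\min(\omega,n)/\eta^2\big)(1+n/\omega)\Big)=\tilde O(n/\eta^2).$$
We generate these cuts from the lists of cells and sort them. There are $O(n/\eta)$ further cuts. On each run, assembling and maximizing the polynomial takes $\tilde O(1)$ time.

There are $O(\log N)$ levels, and the blocks have total length $O(N\log N)$. The total time is $\tilde O(N/\varepsilon^2)$. $\square$

## 4 Optimality of ScaleSketcher

We now reduce $k$-SAT to scaled TSketch search. As in [20], we split the variables into groups and list partial assignments. The difficulty is to encode one group in the start of a subsequence and another in its length. Each point of the prototype reads the series at a single linear combination of the two, so it sees only about half of their bits.

### 4.1 Reading Clauses through Holes

We encode the two groups as integers $A$ and $B$ with $L$ digits in base $z$. A few digit positions, called *holes*, carry no data. In the sum $B+z^sA$, a digit of either number can be read whenever it is aligned with a hole of the other.

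**Lemma 4.1 (Holes).** *For every $k\ge1$ and $\alpha\in(0,1)$, there are an integer $L\ge1/\alpha$ and sets $H_A,H_B\subseteq\mathbb Z$ with the following properties.*

1. *Each set contains all integers outside $[0,L)$ and at most $2\alpha L$ integers inside it.*
2. *For all sets of integers $J_A,J_B\subseteq[0,L)$ with $|J_A|+|J_B|\le k$, some integer $0\le s<\lfloor\alpha L\rfloor$ satisfies $J_A+s\subseteq H_B$ and $J_B-s\subseteq H_A$.*

*Proof.* Include each integer of $[0,L)$ in each set independently with probability $\alpha$. Property 1 holds with probability tending to 1 as $L\to\infty$.

Fix $J_A$ and $J_B$. Each shift succeeds with probability at least $\alpha^k$. The events for $s$ and $s'$ share a random choice only if $s-s'\in(J_A-J_A)\cup(J_B-J_B)$, a set of size at most $k^2$. We can thus greedily select at least $\lfloor\alpha L\rfloor/k^2$ shifts with mutually independent events. All of them fail with probability at most $\exp(-\alpha^k\lfloor\alpha L\rfloor/k^2)$. A union bound over at most $(2L+1)^k$ pairs proves the lemma for large $L$. $\square$

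### 4.2 The Lower Bound

**Theorem 4.2 (Lower bound).** *Assume SETH. Fix $\gamma\in(0,\frac12]$, $\lambda\ge0$ and $\delta>0$, and let $\varepsilon=N^{-\gamma}$ and $K=\lceil N^\lambda\rceil$. No algorithm can preprocess the prototypes in $N^{O(1)}$ time and then solve scaled TSketch search, with success probability at least $2/3$, in time*
$$O\big(KN^{1-\delta}/\varepsilon^2\big).$$
*This holds even when $X$ has entries in $\{-1,\dots,4\}$, the prototypes have a common length $m\le1/\varepsilon^2$, and all admissible lengths lie in $[m,(1+o(1))m]$.*

*Proof.* Suppose such an algorithm exists, with preprocessing time $O(N^C)$. We may assume $\delta\le2\gamma$ and $C\ge\lambda+1$. Let $\Phi$ be a $k$-CNF formula on $\nu$ variables, with repeated clauses removed.

Put $\alpha=\delta/30$ and take $L,H_A,H_B$ from Lemma 4.1. For an integer $\beta=\Theta(\nu)$, fixed in Step 5, set
$$z=2^\beta,\qquad Q=z^{\lfloor\alpha L\rfloor},\qquad N=\big\lceil z^{(1+5\alpha)L/(2\gamma)}\big\rceil .$$
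Asymptotic notation in this proof refers to $\beta\to\infty$ with $k$ fixed.

Split the variables into five groups, called the *series*, *segment*, *prototype*, $A$- and $B$-variables. We create one series for each assignment of the first group. Each series contains one segment for each assignment of the second group. There is one prototype for each assignment of the third. The last two groups are stored in the non-hole base-$z$ digits of $A$ and $B$, where a digit stores $\beta-3$ bits as its residue modulo $z/8$.

**Step 1: Tests.** Each of the following tests inspects one number $B+\tau A$, with
$$\tau\in\mathcal T=\{0,1,2,4,\dots,Q\}.$$

- **(T0)** The number $B$ has all digits below $z/8$, and its digits in $H_B$ are zero.
- **(T1)** The number $B+A$ has exactly $L$ digits, all in $[z/4,z/2)$.
- **(T2)** For each $j\in H_A\cap[0,L)$, choose $s$ by Lemma 4.1 with $j+s\in H_B$. The test checks that digit $j+s$ of $B+z^sA$ equals $z/4$.
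- **(T3)** For each clause, let $J_A$ and $J_B$ be the positions storing its $A$- and $B$-variables, and choose $s$ by Lemma 4.1. Read these variables, modulo $z/8$, from digits $J_A+s$ and $J_B$ of $B+z^sA$. The test passes if they, the series variables, or the segment variables satisfy the clause.

For a given prototype, the test of a clause satisfied by the prototype variables is *inactive*. All other tests are *active*.

Fix a series, a segment and a prototype. We claim that their partial assignments extend to a satisfying assignment if and only if some integers $A,B\in[0,z^L)$ pass all active tests.

Given an extension, let each digit of $B$ be its data value. Let each of the $L$ digits of $A$ be $z/4$ plus its data value. Holes have data value zero. No sum $B+z^sA$ has a carry, and all active tests pass.

Conversely, (T0) and (T1) imply that $A=(B+A)-B$ has its $L$ digits in $(z/8,z/2)$. So again no sum $B+z^sA$ has a carry. Then (T2) shows that the digits of $A$ in $H_A\cap[0,L)$ equal $z/4$, which is zero modulo $z/8$. Every test (T3) therefore reads the true residues of the digits of $A$ and $B$. These residues give the extension.

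**Step 2: Series and prototypes.** Number the tests $1,\dots,t$, where $t=\operatorname{poly}(\beta)$, and let test $i$ inspect $B+\tau_iA$. Put
$$F=t+1,\qquad W=2Qz^L,\qquad G=zWF,\qquad m=2QG .$$
For large $\beta$, we have $m\le z^{(1+4\alpha)L}$. Hence $2m\le N$ and $m\le1/\varepsilon^2$.

A segment has length $2m$. For each $\tau\in\mathcal T$ it contains a *table* at offset $\tau G$, made of *frames* of length $F$. Table 0 has $z^L$ frames, and every other table has $W$ frames. Frames and their entries are numbered from 0. Frame $Y$ of table $\tau$ is filled as follows.

- Entry 0 is a *marker*, equal to 4 if $\tau=0$ and to 3 otherwise.
- Entry $i\ge1$ is 0 if $\tau_i=\tau$ and test $i$ fails on the number $Y$. Otherwise it is 2.

Concatenate the segments and pad to length $N$. At every position $j$ outside the tables, put $x_j=(-1)^j$.

A prototype has length $m$ and is zero except for the following entries:

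- the weight $w_1=2t+2$ at offset $\tau G$, for each nonzero $\tau\in\mathcal T$;
- the weight $w_0=w_1|\mathcal T|+2t$ at offset 0;
- the weight 1 at offset $\tau_iG+i$, for each active test $i$.

Thus $\|P\|_1=\operatorname{poly}(\beta)$, and the prototypes do not depend on the series. We repeat prototypes if needed to reach $K$. The admissible lengths are $\ell=m+d$ with $0\le d<2QFz^L$, so $d/m<1/z$.

**Step 3: Scores.** For an admissible subsequence, define the real number $A=d/(2QF)\in[0,z^L)$. Stretching the prototype onto the subsequence sends offset $\tau G$ to the position
$$y_\tau=b+\tau G+\tau AF .$$
Writing $P[o]$ for the entry at offset $o$, define
$$\operatorname{sc}(b,\ell)=\sum_{\tau\in\mathcal T}\sum_{i=0}^{F-1}P[\tau G+i]\int_{y_\tau+i}^{y_\tau+i+1}x .$$
If $t'$ tests are active, define the target
$$\operatorname{sc}^*=4w_0+3w_1(|\mathcal T|-1)+2t' .$$
Call a subsequence *satisfying* if it starts at the marker of some frame $B$ in a table 0, the number $A$ is an integer, and $(A,B)$ passes all active tests of that segment. We show that satisfying subsequences have score $\operatorname{sc}^*$, and that all others have score at most $\operatorname{sc}^*-1$.

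If $b$ is not at a marker of a table 0, then $x\le3$ on $[b,b+1)$. Since $x\le4$ everywhere,
$$\operatorname{sc}\le\operatorname{sc}^*-w_0+w_1(|\mathcal T|-1)+2t\le\operatorname{sc}^*-1 .$$

Now suppose $b$ is at the marker of frame $B$ in a table 0. Then $[y_\tau,y_\tau+F)$ lies in table $\tau$ of the same segment, at offset $(B+\tau A)F$. Let $\|\cdot\|$ denote distance to the nearest integer. There are two cases.

*Some $\tau\ge1$ has $\|\tau A\|\ge1/(2F)$.* At most half of $[y_\tau,y_\tau+1)$ lies on a marker, so the integral of $x$ over it is at most $5/2$. Each of the $t'$ test terms is at most 3. Hence $\operatorname{sc}\le\operatorname{sc}^*-w_1/2+t=\operatorname{sc}^*-1$.

*All $\tau\ge1$ have $\|\tau A\|<1/(2F)\le1/4$.* Each doubling of $\tau$ then doubles this distance, so $\|A\|=\|QA\|/Q<1/(2QF)$. Since $A$ is a multiple of $1/(2QF)$, it is an integer. Every group of entries is aligned with frame $B+\tau A$ of its table. The score is $\operatorname{sc}^*$ minus twice the number of failed active tests.

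**Step 4: From scores to correlations.** An admissible subsequence $T$ meets at most two segments, and each segment has at most $|\mathcal T|WF\le m/z$ table entries. All its other entries are $(-1)^j$, so
$$\mu_T=O(1/z),\qquad\sigma_T=1+O(1/z).$$
The endpoints of the stretched entry at offset $\tau G+i$ are within $F/z$ of $y_\tau+i$ and $y_\tau+i+1$. Hence
$$m\int_0^1f_Tf_P=\operatorname{sc}(b,\ell)+O(\|P\|_1F/z).$$
Since $m\mu_P=\|P\|_1$ and $|\operatorname{sc}|\le4\|P\|_1$, we obtain, uniformly over admissible subsequences,
$$m\sigma_P\,\rho(T,P)=\frac{m\int f_Tf_P-\mu_T\|P\|_1}{\sigma_T}=\operatorname{sc}(b,\ell)+o(1).$$
Moreover,
$$\varepsilon\,m\sigma_P\le\varepsilon\sqrt m\,\|P\|_2\le z^{-\alpha L/2}\operatorname{poly}(\beta)=o(1).$$
Consequently, if a satisfying subsequence exists, every $\varepsilon$-optimal subsequence is satisfying.

To decide $\Phi$, preprocess the prototypes once and search every series. Accept if some returned subsequence reaches its target score. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $2/3$, because only one search has to succeed.

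**Step 5: Counting.** Logarithms here have base 2. We use

- $\lceil C\log N\rceil$ series variables,
- $\lfloor\log(N/(2m))\rfloor$ segment variables, and
- $\lfloor\lambda\log N\rfloor$ prototype variables.

For large $\beta$, the numbers $A$ and $B$ hold at least $(2-4\alpha)L(\beta-3)\ge(2-5\alpha)L\beta$ more. Recall that $\log m\le(1+4\alpha)L\beta$ and $(1+5\alpha)L\beta=2\gamma\log N-O(1)$. With $\zeta=C+1+\lambda+2\gamma$, the total capacity is at least
$$(C+1+\lambda)\log N+(1-9\alpha)L\beta-O(1)\ \ge\ (\zeta-14\alpha)\log N-O(1).$$
For large $N$ this exceeds $(\zeta-\delta/2)\log N$.

Choose the least $\beta$ with $(\zeta-\delta/2)\log N\ge\nu$, and fill any unused capacity with dummy variables. Then $N^{\zeta-\delta/2}=O(2^\nu)$. Constructing the instances, preprocessing, searching and checking scores take total time
$$N^{\zeta-\delta}\operatorname{poly}(\nu)=2^{(1-\delta')\nu}\operatorname{poly}(\nu),\qquad\delta'=\frac{\delta}{2\zeta-\delta}.$$
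The constant $\delta'>0$ does not depend on $k$. This contradicts SETH. $\square$

An exact algorithm meets every accuracy requirement. Taking $\gamma=1/2$ shows that, under SETH, running MASS once per prototype and length is optimal for exact search up to a factor $N^{o(1)}$.

## 5 Related Work

We first review search under scaling and then the techniques used above.

### 5.1 Subsequence Search under Scaling

Keogh [15] and Keogh et al. [16] developed lower-bounding and indexing methods for uniform scaling. Fu et al. [9] combined scaling with time warping, and CIVET [21] indexes subsequences of variable length. These methods rely on pruning, whose effect depends on the data. Several of them resample by selecting individual points, whereas our theorems concern the step-function definition of [24]. In string matching, exact scaled occurrences can be found in linear time [3], but that problem allows no noise.

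General algorithms for closest pairs and outlying correlations achieve subquadratic time through fast matrix multiplication [2, 19]. Their bounds are not near-linear for small constant error. Conditional lower bounds are known for dynamic time warping [1, 6] and for indexing under elastic measures [7]. Those measures allow local changes of alignment, while the alignment in Theorem 4.2 has only two parameters.

### 5.2 Wavelet Transforms and Sparse Fourier Transforms

The function $C(y,a)$ is a continuous wavelet transform with the prototype as its wavelet. The energy bound (5) is a band-by-band form of the classical wavelet energy identity [12]. Computing such transforms through the Mellin transform is also an established idea [5].

Appendix A.1 adapts the hashing and phase decoding of [11, 13]. Restriction to lines in two dimensions appears in [10]. For the related problem of delay and frequency shift, Fish et al. [8] obtain almost linear time with specially designed sequences, and Zachariah [22] applies sparse Fourier transforms to chirps. Our prototypes are arbitrary. We apply sparse recovery to the whole position–scale plane, which the product formula (4) makes possible.

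## 6 Conclusion

For constant additive error, searching every position and every length costs only polylogarithmically more than searching one length. Under SETH, the bound $KN/\varepsilon^2$ is essentially tight when $\varepsilon=N^{-\gamma}$ with $0<\gamma\le1/2$.

The results are asymptotic: we have not optimized the constants or logarithmic factors, and we report no experiments. Two questions remain open. One is whether a multiplicative approximation of very small distances is possible in near-linear time. The other is how far the dependence on $K$ can be reduced for constant $\varepsilon$, a case that Theorem 4.2 does not cover.

## A Appendix

### A.1 Proof of Lemma 3.3: Sparse Approximation

We first treat the values on a grid.

**Lemma A.1.** *Let $q$ be an odd prime, and let*
$$A(i,j)=\sum_{k,r\in\mathbb Z_q}c_{k,r}\,\mathbf e\big((ki+rj)/q\big),\qquad\sum|c_{k,r}|^2\le E,$$
*with constant-time access to the coefficients and $q,E,1/\theta\le N^{O(1)}$. In time $\tilde O(q+q^2E/\theta^2)$, one can list the nonzero entries of an array $\tilde A$ such that $\|A-\tilde A\|_\infty\le\theta$ w.h.p.*

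*Proof.* We may assume $E>0$. Put
$$\Lambda=\lceil\log_2q\rceil,\qquad R=\big\lceil6000(\Lambda+2)qE/\theta^2\big\rceil .$$

**Hashing.** For $u,v\in\mathbb Z_q$, orthogonality of characters gives
$$L_{u,v}(h):=\sum_jA(h+uj,j)\,\mathbf e(-vj/q)=q\sum_kc_{k,\,v-uk}\,\mathbf e(kh/q).$$
One FFT therefore computes $L_{u,v}(h)$ for all $h$.

Let $\Delta(\phi)=\frac1R\sum_{t=0}^{R-1}\mathbf e(t\phi)$. For a nonzero $\lambda\in\mathbb Z_q$ and $g\in\mathbb Z_R$, define
$$Z_v(h,g)=\frac1R\sum_{t=0}^{R-1}L_{u,v+\lambda t}(h)\,\mathbf e(tg/R)=\sum_jA(h+uj,j)\,\mathbf e(-vj/q)\,\Delta\Big(\frac gR-\frac{\lambda j}q\Big).$$
For fixed $u,\lambda,v$, all $qR$ values are computed in $\tilde O(qR)$ time by FFTs.

Choose $u,v,\lambda$ independently and uniformly. Assign a point $(i,j)$ to the *bucket* $(h,g)$, where $h=i-uj$ and $g$ is the integer nearest to $R\lambda j/q$, taken modulo $R$. Then $\phi_0=g/R-\lambda j/q$ is within $1/(2R)$ of an integer, so $|\Delta(\phi_0)|\ge2/\pi$. Write
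$$Z_v(h,g)=A(i,j)\,\mathbf e(-vj/q)\,\Delta(\phi_0)+\nu_v .$$

**Noise.** Averaging over $v$ gives
$$\mathbb E_v|\nu_v|^2=\sum_{j'\ne j}\big|A(i+u(j'-j),j')\big|^2\,\Big|\Delta\Big(\phi_0-\frac{\lambda(j'-j)}q\Big)\Big|^2 .$$
The first factor depends only on $u$, and its mean is $\frac1q\sum_{i'}|A(i',j')|^2$.

The second factor depends only on $\lambda$. The residue $d=\lambda(j'-j)$, represented in $(-q/2,q/2)$, is uniform among nonzero residues. We have $|\Delta(\phi)|\le\min\big(1,1/(2R\|\phi\|)\big)$, where $\|\cdot\|$ is the distance to the nearest integer. It follows that $|\Delta(\phi_0-d/q)|\le\min\big(1,q/(R|d|)\big)$. The mean of the second factor is thus at most
$$\frac2{q-1}\sum_{d\ge1}\min\Big(1,\frac{q^2}{R^2d^2}\Big)\le\frac{4q}{(q-1)R}\le\frac6R .$$
Parseval's identity gives $\sum|A|^2\le q^2E$, so $\mathbb E|\nu_v|^2\le6qE/R$.

Each of the $\Lambda+2$ indices $v,v+2^0,\dots,v+2^\Lambda$ is uniform. By Markov's inequality and a union bound, with probability at least $0.9$ the noise has magnitude at most $\theta/10$ at all of them.

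**Locating.** Suppose this event holds and $|A(i,j)|\ge\theta$. The relative noise is at most $\pi/20$. Let $\phi^{(t)}$ be the argument of $Z_v(h,g)/Z_{v+2^t}(h,g)$, divided by $2\pi$. Then $\phi^{(t)}$ is within $1/8$ of $2^tj/q$ modulo 1.

Set $\vartheta_0=\phi^{(0)}$, and let $\vartheta_t$ be the solution of $2^t\vartheta\equiv\phi^{(t)}\pmod1$ nearest to $\vartheta_{t-1}$. By induction, $\vartheta_t$ is within $2^{-t}/8$ of $j/q$ modulo 1. Indeed, some solution has this accuracy. That solution is within $\frac38 2^{-t}$ of $\vartheta_{t-1}$, and the solutions are $2^{-t}$ apart, so it is the nearest one. Rounding $q\vartheta_\Lambda$ recovers $j$, and then $i=h+uj$.

Run this decoding in every bucket, skipping a bucket if a required value is zero. This yields at most $qR$ candidates. After $O(\log N)$ independent rounds, w.h.p. the candidates include every point with $|A(i,j)|\ge\theta$.

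**Estimating.** Perform $O(\log N)$ fresh rounds. In each, estimate every candidate by $Z_v(h,g)\,\mathbf e(vj/q)/\Delta(\phi_0)$. For a fixed candidate, the error is at most $\pi\theta/20$ with probability at least $0.9$. Taking medians of the real and imaginary parts gives error less than $\theta$ for all candidates w.h.p. Set $\tilde A=0$ at all other points.

The total time is $\tilde O(qR)=\tilde O(q+q^2E/\theta^2)$. $\square$

*Proof of Lemma 3.3.* The prime $q$ exists by Bertrand's postulate and is found by a sieve. For $u,v\in[0,1)$, Taylor expansion gives
$$F\Big(\frac{i+u}q,\frac{j+v}q\Big)=\sum_{\alpha,\beta\ge0}\frac{u^\alpha v^\beta}{\alpha!\,\beta!}\,A_{\alpha\beta}(i,j),$$
where the array $A_{\alpha\beta}$ has Fourier coefficients
$$c_{k,r}\,(2\pi\mathrm ik/q)^\alpha\,(2\pi\mathrm ir/q)^\beta .$$
Since $q>7D$, the frequencies are distinct modulo $q$, and the two multipliers have modulus at most 1. The squared moduli of these coefficients therefore sum to at most $E$, and $\|A_{\alpha\beta}\|_\infty\le(2D+1)\sqrt E$.

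For a suitable $J=O(\log N)$, keeping only $\alpha,\beta<J$ changes the sum by at most $\theta/2$. Apply Lemma A.1 with accuracy $\theta/16$ to each of the $J^2$ remaining arrays. Computing the multipliers adds only a logarithmic factor to the time. Substituting the approximations adds an error of at most $\exp(2)\,\theta/16<\theta/2$.

Finally, list the cells at which some approximating array is nonzero, together with the resulting polynomials in $(u,v)$. Their number and the running time are $\tilde O(D+D^2E/\theta^2)$. $\square$
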